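\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\e{\mathbf{e}}
\newcommand\one{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand\PosSLP{\textup{PosSLP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The complexity of exact sum-of-norms clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-norms clustering reads a hierarchy of clusters from the optimizers of a family of convex programs. Each program can be solved approximately in polynomial time, but the clusters depend on exact equalities. Jiang and Vavasis gave a test that certifies the clusters away from fusion values. They asked for its complexity and for a method that also works at fusion values. We determine the complexity of the exact hierarchy. For unit or multiplicative weights, it can be computed with polynomially many arithmetic operations, without any nondegeneracy assumption. The algorithm rests on a product formula for the distances along the clusterpath. Conversely, deciding whether a given set belongs to the hierarchy is as hard as \PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. This holds for unit weights and polynomially bounded integer data. The two problems are therefore equivalent under polynomial-time Turing reductions. We also exhibit $n$ points in the plane on which the Jiang--Vavasis test needs a duality gap of $2^{-2^{\Omega(n)}}$, although $\lambda$ is not a fusion value.
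\end{abstract}

\textbf{keywords:} Sum-of-norms clustering, clusterpath, finite termination, fusion values, arithmetic complexity, PosSLP

\section{Introduction}

Most formulations of clustering are nonconvex and hard to solve. Sum-of-norms clustering, introduced by Pelckmans et al.\ \cite{pelckmans}, Hocking et al.\ \cite{hocking} and Lindsten et al.\ \cite{lindsten}, replaces them by a convex program. Given data $a_1,\ldots,a_n\in\R^d$, multiplicative weights $r_1,\ldots,r_n>0$ and a parameter $\lambda\ge0$, one solves
\begin{equation}
\min_{x_1,\ldots,x_n\in\R^d}\ \frac12\sum_{i=1}^n r_i\norm{x_i-a_i}^2+\lambda\sum_{i<j}r_ir_j\norm{x_i-x_j},
\label{eq:son}
\end{equation}
where the norm is Euclidean. The original model has unit weights $r_i=1$. Two indices share a cluster when their optimal vectors coincide. As $\lambda$ grows, clusters merge and never split \cite{chiquet}. We call the resulting sequence of partitions the \emph{hierarchy}, and the values of $\lambda$ at which the partition changes the \emph{fusion values}.

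Convexity makes the optimizer easy to approximate. It does not make the hierarchy easy to find, because an approximation need not reveal which vectors coincide. This paper determines how hard the hierarchy is to find.

The answer involves the problem \PosSLP\ of Allender et al.\ \cite{allender}: given a straight-line program that computes an integer from the constant $1$ by the operations $+,-,\times$, decide whether that integer is positive. No polynomial-time algorithm for \PosSLP\ is known. Below, an \emph{arithmetic operation} is an exact addition, subtraction, multiplication, division or comparison of rational numbers.

\begin{theorem}\label{thm:upper}
Given rational data, weights and $\lambda$ of total bit length $L$, a deterministic algorithm computes the hierarchy of \eqref{eq:son}, and the clustering at $\lambda$, in $L^{O(1)}$ arithmetic operations. The given $\lambda$ may be a fusion value.
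\end{theorem}

\begin{theorem}\label{thm:lower}
\PosSLP\ has a polynomial-time many-one reduction to the problem of deciding whether a given set is a cluster of \eqref{eq:son} for some $\lambda$. The same holds for deciding whether a given partition is the clustering for some $\lambda$. Both statements hold for unit weights and integer data bounded by a polynomial in $n$.
\end{theorem}

A Boolean problem can be solved in polynomially many arithmetic operations if and only if it can be solved in polynomial time with a \PosSLP\ oracle \cite{allender}. Hence the two bounds match.

\begin{corollary}
Computing the hierarchy is polynomial-time Turing equivalent to \PosSLP. In particular, a Turing machine can compute it in polynomial time if and only if $\PosSLP\in\mathrm P$.
\end{corollary}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:cond} recalls when a set of points fuses. Section~\ref{sec:path} proves a product formula for the distances along the clusterpath, from which Section~\ref{sec:alg} derives Theorem~\ref{thm:upper}. Section~\ref{sec:hard} proves Theorem~\ref{thm:lower} and uses only Section~\ref{sec:cond}. Section~\ref{sec:example} gives an unconditional lower bound for the existing clustering test. Four technical lemmas are proved in the appendices.

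\section{Related work}\label{sec:related}

The closest work is that of Jiang and Vavasis \cite{JV}. Their test certifies a clustering from an approximate primal-dual solution. They prove that it eventually succeeds along a suitable interior-point method if $\lambda$ is not a fusion value, but they give no bound on the number of iterations. Their first two open questions ask for a rigorous test in the absence of strict complementarity and for the complexity of their own test. Theorem~\ref{thm:upper} gives a method that needs no strict complementarity, and Theorem~\ref{thm:plane} shows that their test can require exponentially many digits.

Chiquet et al.\ \cite{chiquet} showed that the fusion of a set can be certified from that set alone; see also Jiang, Vavasis and Zhai \cite{JVZ}. Dunlap and Mourrat \cite{DM} completed this to an exact characterization of the clustering. They call a partition \emph{detectable} if it occurs for some $\lambda$, so our theorems determine the complexity of detectability. For the $l_1$ norm, and hence for $d=1$, the clusterpath is piecewise linear and can be traced exactly \cite{hocking,chiquet}. For the Euclidean norm, the standard solvers \cite{ChiLange,sun} and path methods \cite{weylandt} are approximate.

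Tarasov and Vyalyi \cite{TV} reduced the comparison of arithmetic circuits to semidefinite feasibility. Recently, value problems for concurrent stochastic games were shown to be \PosSLP-hard by Asadi and Chatterjee \cite{AC} and, in the discounted case, \PosSLP-complete by Suilen and P\'erez \cite{SP}. In those problems the reduction can choose which variables interact. With unit weights, every pair of points in \eqref{eq:son} interacts, and only the positions of the points can be chosen.

Several of our tools come from elsewhere. Crossing the long straight parts of a path in a few steps is the idea of the layered-step method of Vavasis and Ye \cite{VY}. Our local solver combines a Bregman proximal method \cite{CT} with self-concordance \cite{NN}. Simulating arithmetic by Taylor expansion at a doubly exponentially small scale is a known device \cite{TV,MS}. The parity pattern of our gates is that of Cai, F\"urer and Immerman \cite{CFI}.

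\section{Conditions on clustering}\label{sec:cond}

For $C\subseteq[n]$, put $r(C)=\sum_{i\in C}r_i$. A bar denotes a weighted mean, as in $\bar a_C=\sum_{i\in C}r_ia_i/r(C)$. A \emph{flow} for $C$ is a family of vectors $q_{ij}=-q_{ji}$, $i,j\in C$, such that
\[
a_i-\bar a_C=\sum_{j\in C}r_jq_{ij}\qquad\forall i\in C.
\]
For $|C|\ge2$, the \emph{threshold} of $C$ is
\begin{equation}
\lambda_C:=\min_{q\text{ a flow}}\ \max_{i,j}\norm{q_{ij}}
=\max_{y\text{ nonconstant}}\frac{\sum_{i\in C}r_i\ip{a_i-\bar a_C}{y_i}}{\sum_{i<j\in C}r_ir_j\norm{y_i-y_j}} .
\label{eq:threshold}
\end{equation}
The two expressions agree by norm duality.

\begin{theorem}[Chiquet et al.\ \cite{chiquet}; see also \cite{JVZ,DM}]\label{thm:cgr}
Let $|C|\ge2$. If $\lambda_C\le\lambda$, then $C$ lies within one cluster at $\lambda$. If $C$ is a cluster at $\lambda$, then $\lambda_C\le\lambda$.
\end{theorem}

Thus the first fusion value is $\lambda_*:=\min_{|C|\ge2}\lambda_C$. To \emph{contract} $C$ is to replace it by one point $\bar a_C$ of weight $r(C)$. For $\lambda\ge\lambda_C$, this preserves the optimizer. Coincident data points can be contracted at once.

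Fix $M\ge\max(n,8)$ such that all weights and all distances $\norm{a_i-a_j}$, $i\ne j$, lie in $[1/M,M]$. One value $M=2^{L^{O(1)}}$ serves for every instance obtained from the input by contractions and deletions. Any flow satisfies $\norm{a_i-a_j}\le2r(C)\max\norm{q_{kl}}$, and $q_{ij}=(a_i-a_j)/r(C)$ is a flow. Hence $4M^{-4}\le\lambda_C\le M^2$.

We also need a separation bound. The condition $\lambda_C\le\lambda$ is an existential formula of degree two and size $L^{O(1)}$. By quantifier elimination \cite{BPR}, $\lambda_C$ is a root of a nonzero integer polynomial whose degree and coefficient length are at most $2^{L^{O(1)}}$. Root separation therefore gives a number
\begin{equation}
\epsilon_0=2^{-2^{N_0}}\le M^{-5n},\qquad N_0=L^{O(1)},
\label{eq:sep}
\end{equation}
with the following property. Among the input $\lambda$ and the thresholds of all the instances just mentioned, any two distinct numbers differ by at least $\epsilon_0$.

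\section{Properties of the clusterpath}\label{sec:path}

In this section $M^{-4}\le\lambda<\lambda_*$, and $x$ is the optimizer of \eqref{eq:son}. Its points are distinct. Put
\[
t_{ij}=\norm{x_i-x_j},\qquad u_{ij}=\frac{x_i-x_j}{t_{ij}},\qquad t_C=\max_{i,j\in C}t_{ij},\qquad e_C=\lambda_C-\lambda,
\]
with $u_{ii}=0$. We write $A\lesssim B$ if $A\le M^cB$ for an absolute constant $c$, and $A\asymp B$ if $A\lesssim B\lesssim A$. In particular $t_C\lesssim1$.

The distances can lie on many scales, some doubly exponentially small. The next theorem describes all of them with fewer than $2n$ parameters.

\begin{theorem}\label{thm:product}
There are a laminar family $\mathcal F$ of fewer than $n$ sets and numbers $\lambda_C\le s_C\lesssim1$, all independent of $\lambda$, such that
\begin{equation}
\ln t_{ij}=\sum_{C\in\mathcal F:\ i,j\in C}\ln\frac{\lambda_C-\lambda}{s_C-\lambda}+O(n\ln M)\qquad\forall i\ne j .
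\label{eq:product}
\end{equation}
\end{theorem}

\subsection{Thresholds and angles}

Fix $C$ with $|C|\ge2$. The optimality conditions for $i\in C$ are
\begin{equation}
a_i=\lambda\sum_{j\in C}r_ju_{ij}+g_i,\qquad g_i:=x_i+\lambda\sum_{k\notin C}r_ku_{ik}.
\label{eq:kkt}
\end{equation}
They imply $\bar a_C=\bar g_C$. For $k\notin C$, let $h_{Ck}=\max_{i\in C}t_{ik}\ge t_C/2$ and $\alpha_{Ck}=\max_{i,j\in C}\norm{u_{ik}-u_{jk}}$. The latter measures the angle under which $x_k$ sees $C$. Define
\[
W_C=t_C^2+\max_{k\notin C}h_{Ck}\alpha_{Ck}^2,
\]
where an empty maximum is zero.

\begin{lemma}\label{lem:excess}
We have $e_Ct_C\asymp W_C$, and in particular $t_C\lesssim e_C$. Moreover, for $i,j,p,q\in C$,
\begin{equation}
\norm{g_p-g_q}^2\lesssim e_C,\qquad |\ip{g_p-g_q}{x_i-x_j}|\lesssim e_Ct_C .
\label{eq:gbounds}
\end{equation}
\end{lemma}

\begin{proof}
Since $x_i-x_j=t_{ik}u_{ik}-t_{jk}u_{jk}$,
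\begin{equation}
\ip{g_i-g_j}{x_i-x_j}=t_{ij}^2+\frac\lambda2\sum_{k\notin C}r_k(t_{ik}+t_{jk})\norm{u_{ik}-u_{jk}}^2 .
\label{eq:mono}
\end{equation}
The maximum of \eqref{eq:mono} over $i,j\in C$ is $\asymp W_C$. Indeed, if $t_{ik}=h_{Ck}$, then some $j$ has $\norm{u_{ik}-u_{jk}}\ge\alpha_{Ck}/2$. Substituting $y=x$ and \eqref{eq:kkt} into \eqref{eq:threshold} gives
\[
e_C\sum_{i<j\in C}r_ir_jt_{ij}\ \ge\ \frac1{r(C)}\sum_{i<j\in C}r_ir_j\ip{g_i-g_j}{x_i-x_j},
\]
so $e_Ct_C\gtrsim W_C$.

Next, $\norm{g_p-g_q}^2\lesssim t_C^2+\max_k\alpha_{Ck}^2\lesssim W_C/t_C$. Also $g_i=\nabla\varphi(x_i)$ for the convex function $\varphi(y)=\frac12\norm y^2+\lambda\sum_{k\notin C}r_k\norm{y-x_k}$. The numbers $B_{ij}=\varphi(x_i)-\varphi(x_j)-\ip{g_j}{x_i-x_j}$ are nonnegative, and $B_{ij}+B_{ji}$ equals \eqref{eq:mono}. Hence
\[
|\ip{g_p-g_q}{x_i-x_j}|=|B_{iq}-B_{jq}-B_{ip}+B_{jp}|\lesssim W_C .
\]
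These two bounds imply \eqref{eq:gbounds}.

It remains to bound $e_C$ from above. Project the points of $C$ onto a diameter and cut at the largest gap. Pairs across the cut have $t_{ij}\ge t_C/n$. On a spanning tree consisting of such pairs, solve $\sum_jr_jc_{ij}=g_i-\bar g_C$ with $c_{ij}=-c_{ji}$, and put $c_{ij}=0$ off the tree. Each $c_{ij}$ is a combination of differences $g_p-g_q$ with coefficients of size $\lesssim1$. By \eqref{eq:kkt}, $\lambda u_{ij}+c_{ij}$ is a flow. The bounds of the preceding paragraph give
\[
\norm{\lambda u_{ij}+c_{ij}}-\lambda\le\ip{u_{ij}}{c_{ij}}+\frac{\norm{c_{ij}}^2}{2\lambda}\lesssim\frac{W_C}{t_C}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:scales}
The positive numbers of the form $\lambda_C-\lambda_*$ meet only $O(n^5\ln M)$ of the intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$.
\end{corollary}

\begin{proof}
Take $\lambda$ so close to $\lambda_*$ that each such number is within a factor two of $e_C$. By \eqref{eq:mono}, $W_C$ is comparable to a member of one list of $O(n^3)$ numbers. Also $t_C$ is one of the $t_{ij}$. Apply Lemma~\ref{lem:excess}.
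\end{proof}

Nearly collinear configurations require a second estimate. For disjoint nonempty sets $S,T$ with union $P$ and a unit vector $v$, define
\[
\theta(S,T,v)=\max_{i\in S,\,j\in T}\norm{u_{ij}-v},\qquad
\beta(S,T,v)=\lambda_P-\frac{\ip{\bar a_S-\bar a_T}{v}}{r(P)} .
\]
The number $\beta$ does not depend on $\lambda$. It is nonnegative, because for any flow on $P$ the vector $(\bar a_S-\bar a_T)/r(P)$ is a weighted mean of the $q_{ij}$ with $i\in S$, $j\in T$.

\begin{lemma}\label{lem:angle}
We have $e_P+\theta(S,T,v)^2\asymp e_P+\beta(S,T,v)$.
\end{lemma}

\begin{proof}
Write \eqref{eq:kkt} for $P$ and average it over $S$ and over $T$. Since $1-\ip{u_{ij}}v=\frac12\norm{u_{ij}-v}^2$, we obtain
\[
\beta=e_P+\frac{\lambda}{2r(S)r(T)}\sum_{i\in S,\,j\in T}r_ir_j\norm{u_{ij}-v}^2-\frac{\ip{\bar g_S-\bar g_T}{v}}{r(P)} .
\]
The middle term is $\asymp\theta^2$. Some $i\in S$, $j\in T$ have $t_{ij}\ge t_P/2$. Writing $v=u_{ij}+(v-u_{ij})$ and using \eqref{eq:gbounds}, we see that the last term has size $\lesssim e_P+\theta\sqrt{e_P}$. Both inequalities now follow from the arithmetic-geometric mean inequality.
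\end{proof}

Let $d_C$ be the minimum of $1$ and the distances $t_{ik}$ with $i\in C$, $k\notin C$. Put $\rho_C=\min(1,t_C/d_C)$. We call $C$ \emph{isolated} if $\rho_C<1$.

\begin{lemma}\label{lem:isolation}
For $C\ne[n]$ with $|C|\ge2$,
\begin{equation}
\frac{e_C}{\rho_C}\asymp\min_{S,T,U,v}\Big[e_C+\theta(S,T,v)^2+e_{C\cup U}+\theta(C,U,v)^2\Big].
\label{eq:isolation}
\end{equation}
Here $(S,T)$ ranges over partitions of $C$ into two nonempty sets, $U$ over nonempty sets disjoint from $C$, and $v$ over unit vectors.
\end{lemma}

Thus $\rho_C$ is comparable to $e_C$ unless $C$ lines up with a neighboring set. The proof uses only Lemma~\ref{lem:excess} and the law of sines, and is given in Appendix~\ref{app:isolation}.

\subsection{Proof of Theorem \ref{thm:product}}

\begin{proof}
For $C\ne[n]$, define
\[
s_C=\max\Big\{\lambda_C,\ \min_{S,T,U,v}\big[\beta(S,T,v)+\lambda_{C\cup U}+\beta(C,U,v)\big]\Big\}.
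\]
Lemmas \ref{lem:angle} and \ref{lem:isolation} give
\begin{equation}
\rho_C\asymp R_C(\lambda):=\frac{\lambda_C-\lambda}{s_C-\lambda}.
\label{eq:rho}
\end{equation}
For $C=[n]$, Lemma~\ref{lem:excess} gives the same relation with $s_C=\lambda_C+1$. Each $R_C$ is nonincreasing and takes values in $(0,1]$.

The isolated sets form a laminar family. Otherwise, for two of them there would be $i\in C\cap C'$, $j\in C\setminus C'$ and $k\in C'\setminus C$, which gives $t_{ij}<t_{ik}<t_{ij}$. So fewer than $n$ sets are isolated.

Fix $i\ne j$. Starting from $\{i,j\}$, repeatedly add the nearest outside point, until the set is $[n]$ or has diameter at least one. This process visits every isolated set containing $i$ and $j$. A step from $C$ produces a diameter between $\max(t_C,d_C)$ and $2\max(t_C,d_C)$, unless the added point is at distance at least one. In other words, it multiplies the diameter by a factor in $[1/\rho_C,2/\rho_C]$. At the end, or at a step of length at least one, we have $t_C/\rho_C\asymp1$. Consequently
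\[
\ln t_{ij}=\sum_{C\ni i,j}\ln\rho_C+O(n+\ln M).
\]

Let $K=M^{O(1)}$ be the constant in \eqref{eq:rho}. Let $\mathcal F$ consist of the sets with $R_C(\lambda)<1/K$ for some $\lambda$ in our range. By monotonicity, these sets are all isolated when $\lambda$ is close to $\lambda_*$, so $\mathcal F$ is laminar. Every other set has $\rho_C\ge K^{-2}$ throughout. At any $\lambda$, fewer than $n$ of these have $\rho_C\ne1$. This proves \eqref{eq:product}.
\end{proof}

\section{Exact algorithm}\label{sec:alg}

The distances $t_{ij}$ are Lagrange multipliers of the dual of \eqref{eq:son}. We first show that the orders of magnitude of such multipliers suffice to solve a problem to doubly exponential accuracy. Theorem~\ref{thm:product} then lets us predict these orders of magnitude. Powers $2^{\pm k}$ are always formed by repeated squaring.

\subsection{Refining the multipliers}

Let $f_0,\ldots,f_m$ be convex quadratic polynomials on $\R^p$ whose sum is strictly convex. For $t\in\R^m_{>0}$, define
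\[
\Phi(t)=-\min_y\Big[f_0(y)+\sum_{e=1}^mt_ef_e(y)\Big].
\]

\begin{lemma}\label{lem:solver}
Suppose $\Phi$ has a minimizer $t^*>0$. Suppose we are given $t^0$, $K\ge2$ and $N$ with $t^*\le t^0\le Kt^*$ and $\Phi(t^0)-\Phi(t^*)\le2^{2^N}$. Then $(m+p+N+\ln K)^{O(1)}$ arithmetic operations suffice to find $t>0$ with
\[
\Phi(t)-\Phi(t^*)\le2^{-2^N},\qquad |\ln(t_e/t_e^*)|=O(m\ln K)\quad\forall e .
\]
\end{lemma}

The proof is in Appendix~\ref{app:solver}. The lemma does not require $\nabla^2\Phi(t^*)$ to be nonsingular.

For our first application, fix $\lambda$ and translate the data so that $a_1=0$. The variables are vectors $\delta_{ij}=-\delta_{ji}$. Put
\begin{equation}
x_i=a_i-\lambda\sum_jr_j\delta_{ij},\qquad f_0=\frac12\sum_ir_i\norm{x_i}^2,\qquad f_{ij}=\frac{\lambda r_ir_j}2\big(\norm{\delta_{ij}}^2-1\big)\quad(i<j).
\label{eq:dual}
\end{equation}
The minimizer $\delta(t)$ of the Lagrangian solves the linear system $x_i-x_j=t_{ij}\delta_{ij}$. If $\lambda<\lambda_*$, then the optimal distances $t^*_{ij}$ minimize $\Phi$, and $\delta(t^*)=u$. The Lagrangian has the value $-\Phi(t^*)$ at $u$ for every $t$. Its strong convexity therefore gives
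\begin{equation}
\Phi(t)-\Phi(t^*)\ge\frac\lambda2\sum_{i<j}r_ir_jt_{ij}\norm{\delta_{ij}(t)-u_{ij}}^2 .
\label{eq:growth}
\end{equation}
The left side is also $\lesssim1+\max t_{ij}$, which bounds the initial gap in the lemma.

We \emph{accept} a vector $t>0$ if
\begin{equation}
\max_{i<j}\big|\norm{\delta_{ij}(t)}^2-1\big|\le M^{-c}\min\{1,\min_{i<j}t_{ij}\},
\label{eq:accept}
\end{equation}
where $c$ is a large constant. In that case, the point $x$ in \eqref{eq:dual} is the exact optimizer for the data $a_i+\lambda\sum_{j\ne i}r_j(\delta_{ij}/\norm{\delta_{ij}}-\delta_{ij})$. The optimizer is a nonexpansive function of the data in the weighted norm. Hence acceptance proves that every true distance is within a factor two of $t_{ij}$, and in particular that $\lambda<\lambda_*$.

\subsection{Comparing a number with the first fusion value}

Choose an integer $k_{\max}=2^{L^{O(1)}}$ with $M^32^{-k_{\max}}\le\epsilon_0^4$.

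\begin{lemma}\label{lem:test}
There is a procedure $\mathrm{Test}(\tau)$, for $2M^{-4}\le\tau\le M^3$, that uses $L^{O(1)}$ arithmetic operations and succeeds whenever $\tau\le\lambda_*$. Whenever it succeeds, the number $\tau'=\tau(1-2^{-k_{\max}})$ is less than $\lambda_*$, and the procedure returns the distances at $\tau'$ within a factor two.
\end{lemma}

\begin{proof}
Put $\lambda_k=\tau(1-2^{-k})$ for $1\le k\le k_{\max}$, and suppose first that $\tau\le\lambda_*$. By \eqref{eq:product}, all distances at $\lambda_k$ exceed $2^{-2^{L^{O(1)}}}$. Given a guess of these distances within a factor $M^{O(n)}$, we scale it up and apply Lemma~\ref{lem:solver} with a suitable $N=L^{O(1)}$. By \eqref{eq:growth}, the result $t^{(k)}$ is accepted. For $k=1$, the guess $t_{ij}=1$ will do.

Each numerator or denominator in \eqref{eq:product} has the form $b+\tau2^{-k}$ with $b\ge0$. It is within a factor two of $\max(b,\tau2^{-k})$. Hence $[1,k_{\max}]$ splits into at most $2n$ intervals, on each of which every $\ln t_{ij}$ is within $O(n\ln M)$ of an affine function of $k$. The algorithm does not need to know these intervals.

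From an accepted index $k$, a \emph{run} tries $k+1,k+2,k+4,\ldots$ in turn. The guess for $k+1$ is $t^{(k)}$, which is always good enough. The guess for $k+2h$ is the componentwise quotient $(t^{(k+h)})^2/t^{(k)}$. Accepted vectors are correct within a factor two, so this guess is good enough whenever $k$ and $k+2h$ lie in the same interval. The run stops at the first rejection or before passing $k_{\max}$. The next run starts from the last accepted index.

A run advances by at least one, and by at least half the distance to the end of the current interval. Thus $O(n\ln k_{\max})$ runs, each with $O(\ln k_{\max})$ trials, reach $k_{\max}$. For arbitrary $\tau$, we use the same operation budget and report success only if $k_{\max}$ is accepted. The last assertion follows from \eqref{eq:accept}.
\end{proof}

We use $\mathrm{Test}$ as a comparison with tolerance $\epsilon_0^4$. If $|\lambda_*-\tau|\ge\epsilon_0^2$, then we can bisect first on the exponent of $|\lambda_*-\tau|$ and then on its digits. This finds $\lambda_*-\tau$ to relative error $2^{-L^{O(1)}}$ in $L^{O(1)}$ operations. The same applies to the first fusion value $\lambda_*(C)$ of the instance consisting of the points of $C$ alone. Bisection is still too slow to locate $\lambda_*$ within $\epsilon_0$, so one more step is needed.

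\subsection{Computing a threshold}

\begin{lemma}\label{lem:threshold}
Suppose we are given $C$ and $\lambda$ with $2M^{-4}\le\lambda<\lambda_C$, such that
\begin{equation}
\lambda_B-\lambda\ge2(\lambda_C-\lambda)\qquad\forall B\subsetneq C,\ |B|\ge2 .
\label{eq:minimal}
\end{equation}
Then $\lambda_C$ can be computed within $\epsilon_0^4$ in $L^{O(1)}$ arithmetic operations.
\end{lemma}

\begin{proof}
Work in the instance $C$, whose first fusion value is $\lambda_C$. We may assume $\lambda_C-\lambda\ge\lambda2^{-k_{\max}}$ or $\lambda_B-\lambda\ge\epsilon_0$ for all proper $B$; in fact the latter always holds by \eqref{eq:sep}. Run $\mathrm{Test}(\lambda)$. As the parameter increases from $\lambda(1-2^{-k_{\max}})$ to $\lambda_C$, every factor $R_B$ with $B\ne C$ changes by at most a constant factor, by \eqref{eq:minimal}. The factor $R_C$ is common to all distances. Hence the ratios $t_{ij}/t_C$ stay within $M^{O(n)}$ of the ratios returned by the test.

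Let $y$ be a limit point of $(x-\bar a_C)/t_C$ as the parameter tends to $\lambda_C$. Its points are distinct, and we know their distances within $M^{O(n)}$. Passing to the limit in \eqref{eq:kkt} shows that $q^*_{ij}=\lambda_C(y_i-y_j)/\norm{y_i-y_j}$ is a flow.

Apply Lemma~\ref{lem:solver} with a scalar variable $s$, a variable $q$ in the affine space of flows, and
\[
f_0=s^2/2,\qquad f_{ij}=r_ir_j(\norm{q_{ij}}^2-s).
\]
Let $t^*_{ij}$ be proportional to $\norm{y_i-y_j}$, with $\sum_{i<j}r_ir_jt^*_{ij}=\lambda_C^2$. At $(s,q)=(\lambda_C^2,q^*)$, all $f_{ij}$ vanish. The Lagrangian is stationary there, because $\sum_{i<j}r_ir_j\ip{y_i-y_j}{q_{ij}}$ has the same value for every flow. Hence $t^*$ minimizes $\Phi$, and $\Phi(t^*)=-\lambda_C^4/2$. We know $t^*$ within $M^{O(n)}$, and the initial gap is at most $M^{O(n)}$. The lemma gives $\lambda_C^4$ to the required accuracy, and Newton's method gives its fourth root.
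\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
We first find a set whose threshold is $\lambda_*$. We maintain a set $C$ and an approximation $\tau$ to $\lambda_C$ within $\epsilon_0^4$. Initially $C$ is any pair, with threshold $\norm{a_i-a_j}/(r_i+r_j)$. By \eqref{eq:sep}, $\mathrm{Test}(\tau-\epsilon_0/2)$ succeeds if and only if $\lambda_C=\lambda_*$.

Suppose it fails, and put $\gamma=\lambda_C-\lambda_*\ge\epsilon_0$. By bisection, find $\lambda'<\lambda_*$ such that $\lambda_*-\lambda'$ is within a factor two of $\min(4^{-n-1}\gamma,M^{-4})$. Start from $C'=[n]$. While $|C'|\ge3$, estimate for each point the factor by which its deletion would multiply $\lambda_*(C')-\lambda'$. Delete a point if its estimate is at most three, and stop if there is none. We use estimates accurate enough that a performed deletion has true factor at most four, and a refused one has true factor at least two.

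At the end, every proper subset $B$ of $C'$ with $|B|\ge2$ has $\lambda_B-\lambda'\ge2(\lambda_*(C')-\lambda')$. Hence $\lambda_*(C')=\lambda_{C'}$, and \eqref{eq:minimal} holds for $C'$ and $\lambda'$. Moreover,
\[
\lambda_{C'}-\lambda_*\le4^n(\lambda_*-\lambda')\le\gamma/2 .
\]
Compute $\lambda_{C'}$ by Lemma~\ref{lem:threshold}, and replace $C$ by $C'$. By Corollary~\ref{cor:scales}, this can happen only $O(n^5\ln M)$ times.

Once $\lambda_C=\lambda_*$, contract $C$ and start again. If two centroids coincide, contract them with threshold zero. There are at most $n-1$ contractions. By induction and Theorem~\ref{thm:cgr}, the $h$th contraction takes effect at the largest of the first $h$ thresholds found. By \eqref{eq:sep}, our approximations decide all equalities and inequalities among these thresholds and the input $\lambda$. This gives the hierarchy and the clustering at $\lambda$.
\end{proof}

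\section{Hardness}\label{sec:hard}

We construct two point sets whose thresholds are ordered according to the output of a given program. Numbers will be represented by small displacements. Many of these are doubly exponentially small, so it is not enough for the unwanted interactions to be weak. We use symmetry to make the harmful terms vanish exactly. Apart from the notation of Section~\ref{sec:cond}, the notation in this section is local.

\subsection{Networks and point sets}

A \emph{network} has layers $0,1,\ldots$ with the same number of \emph{wires} in each. Every wire outside layer $0$ is the output of two \emph{gates}. A gate $g$ has a sign $\sigma_g=\pm1$ and an ordered pair of distinct inputs in the preceding layer. Every wire outside the last layer is the first input of two gates and the second input of two gates. Wires in layer $0$ have value $1$. If $w$ is the output of $g_1,g_2$, with inputs $(u_1,u_1')$ and $(u_2,u_2')$, its value is
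\begin{equation}
v_w=\tfrac12\big(\sigma_{g_1}v_{u_1}v_{u_1'}+\sigma_{g_2}v_{u_2}v_{u_2'}\big)\in[-1,1].
\label{eq:value}
\end{equation}

\begin{lemma}\label{lem:network}
From an instance of \PosSLP, one can construct in polynomial time a network with layers $0,\ldots,2J+1$ and the following properties. All gates with output in layers $1,\ldots,J$ have sign $+1$. Some wire $w_*$ in the last layer has two gates of sign $+1$, whose input values have products $v$ and $1$. Here $|v|\ge2^{-2^J}$, and $v>0$ exactly for yes-instances. The width can be made to exceed any given constant.
\end{lemma}

This normal form is proved in Appendix~\ref{app:hard}.

Give each wire six \emph{ports}. Ports $1,2$ are assigned to the gates that output it, ports $3,4$ to the gates that use it as first input, and ports $5,6$ to those that use it as second input. Some ports in the two extreme layers are unused. The ambient space has one axis $(w,p,b)$ for each wire $w$, port $p$ and $b=\pm1$. Let $R$ be a large constant. We introduce the following vectors, called \emph{types}.
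\begin{itemize}
\item A wire $w$ has two types, indexed by $b=\pm1$. Type $b$ is supported on the six axes $(w,p,b)$. Its coordinates there are $R(m_w+b\xi_w)$, with $m_w,\xi_w\in\R^6$.
\item Let a gate $g$ have inputs $w_1,w_2$ and output $w_3$, at ports $p_1,p_2,p_3$. It has four types, indexed by $b\in\{\pm1\}^3$ with $b_1b_2b_3=\sigma_g$. Type $b$ is supported on the three axes $(w_k,p_k,b_k)$. Its coordinates there are $m_g+\sum_kb_k\eta_{g,k}$, with $m_g,\eta_{g,k}\in\R^3$.
\end{itemize}
The variables $z=(m,\xi,\eta)$ parametrize all choices of the type vectors $z_i$ with these supports. At the \emph{base point} $z^0$, every $m$ is the all-ones vector $\one$, and $\xi=\eta=0$. Let $N_w$ and $N_g$ be the numbers of wire types and gate types, and let $N=N_w+N_g$. Then $2\le N_g/N_w\le4$. Define
\[
\Omega(z)=\frac12\sum_{i,j}\mathbb E\,\norm{s\circ z_i-z_j},
\]
where $s$ is a uniformly random sign vector and $\circ$ is the entrywise product.

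Let $1/\varepsilon$ be a large fixed power of $N$. Put $f_p=2\e_p-\frac12\one\in\R^6$. The data vector $a_i$ of type $i$ is obtained by rounding $\nabla_{z_i}\Omega(z^0)$ to nearby multiples of $\varepsilon$, with equal entries rounded equally. For wire types in layer $0$, we then add $\varepsilon b(f_1+f_2)$. Each type contributes $64$ data points of unit weight, namely the vectors $s\circ a_i$, with every sign pattern on the support used equally often. The centroid of the data is zero.

In \eqref{eq:threshold}, we may average $y$ over sign changes and over permutations of repeated points. This preserves the numerator and does not increase the denominator. The threshold $\bar\lambda$ of the whole set therefore satisfies $64\bar\lambda=\max_z\sum_i\ip{a_i}{z_i}/\Omega(z)$. Equivalently,
\begin{equation}
\min_zE(z)=-\tfrac12\Omega(z^0)(64\bar\lambda)^2,\qquad E(z):=\frac{\Omega(z)^2}{2\Omega(z^0)}-\sum_i\ip{a_i}{z_i}.
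\label{eq:E}
\end{equation}

We write $O^*(\cdot)$ to hide a factor polynomial in $N$. This polynomial never depends on $\varepsilon$ or on the layer. Near $z^0$, the derivatives of $\Omega$ and $E$ of any fixed order are $O^*(1)$.

The Hessian of the convex function $E$ at $z^0$ has an inverse of norm $O^*(1)$. To see this, write a displacement as $h_i=c_iz_i^0+h_i^\perp$, with $h_i^\perp\perp z_i^0$. In $\nabla^2\Omega[h,h]$, the term $\norm{-z_i-z_i}$ controls $\norm{h_i^\perp}^2$. The term $\norm{z_i-z_j}$ then controls $(c_i-c_j)^2$, since distinct types have distinct supports. The remaining direction is $z^0$ itself. It is controlled by the other part of the Hessian, $\ip{\nabla\Omega}{h}^2/\Omega$. Since $\nabla E(z^0)=O^*(\varepsilon)$, it follows that $E$ has a unique minimizer, equal to $z^0+O^*(\varepsilon)$.

\subsection{Symmetry and the local equations}

Let $\Omega_g$ be the sum of all terms of $\Omega$ that involve a type of $g$. Put $Y_k=(\eta_{g,k},\xi_{w_k})$, and regard all other variables as parameters. Types with disjoint supports interact only through their norms. Therefore the substitution $Y_k\mapsto c_kY_k$, with $c_k=\pm1$, amounts to relabeling types. It leaves $\Omega_g$ unchanged if $c_1c_2c_3=1$, and otherwise has the same effect as reversing $\sigma_g$. This holds for every value of the parameters.

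In particular, $\nabla_{Y_3}\Omega_g$ vanishes if $Y_1=Y_3=0$ or $Y_2=Y_3=0$. Hence we have the exact identity
\begin{equation}
\nabla_{Y_3}\Omega_g=A_{g,3}Y_3+\sigma_gB_{g,3}[Y_1,Y_2],
\label{eq:factor}
\end{equation}
where
\begin{align*}
A_{g,3}&=\int_0^1\nabla^2_{Y_3}\Omega_g(Y_1,Y_2,sY_3)\,ds,\\
B_{g,3}&=\sigma_g\int_0^1\!\!\int_0^1\nabla_{Y_1}\nabla_{Y_2}\nabla_{Y_3}\Omega_g(sY_1,s'Y_2,0)\,ds\,ds' .
\end{align*}
The same holds with the indices permuted. The terms of $\Omega$ that involve a wire $w$ but no gate attached to it have a sum that is even in $\xi_w$. Its gradient in $\xi_w$ factors in the same way, without a bilinear term. All these coefficients are $O^*(1)$-Lipschitz functions of $z$. Reversing the sign of a gate changes them by $O^*(\norm{Y_3})$, where $Y_3$ belongs to that gate.

Let $X_w$ consist of $\xi_w$ and all $\eta_{g,k}$ with $w_k=w$. Adding the identities expresses $\nabla_{X_w}\Omega$ as $A_wX_w$ plus one bilinear term for each gate attached to $w$. The symmetric matrix $A_w$ is within $O^*(\varepsilon)$ of a principal block of $\nabla^2E(z^0)$, since $\nabla_{X_w}\Omega(z^0)=0$. So it is positive definite, with inverse of norm $O^*(1)$.

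Write the rows of $A_{g,k}$ that belong to $\eta_{g,k}$ as $(D_k,L_k)$, and define
\[
Z_k\xi=(-D_k^{-1}L_k\xi,\ \xi),\qquad G_g[\xi,\xi']=B_{g,3}[Z_1\xi,Z_2\xi'] .
\]
We regard the values of $G_g$ as vectors in the space of $X_{w_3}$.

\begin{lemma}\label{lem:local}
At the minimizer of $E$, let $\pi_\ell$ be the largest $\norm{\xi_u}$ in layer $\ell$. For a wire $w$ in layer $\ell+1$, with the notation of \eqref{eq:value},
\begin{equation}
A_wX_w+\sum_{i=1}^2\sigma_{g_i}G_{g_i}[\xi_{u_i},\xi_{u_i'}]=O^*(\pi_\ell^3).
\label{eq:local}
\end{equation}
Moreover, $X_w=O^*(\pi_\ell^2)$, and both gates satisfy $Y_k=Z_k\xi_{w_k}+O^*(\pi_\ell^3)$ for $k=1,2$.
\end{lemma}

\begin{proof}
The linear part of $E$ involves only the variables $m$ and the variables $\xi$ of layer $0$. So $\Omega$ is stationary in every $\eta$ and in every other $\xi$.

Consider a gate with inputs in layer $\ell$. The equation for $\eta_{g,1}$ gives $Y_1=Z_1\xi_{w_1}+O^*(\norm{Y_2}\norm{Y_3})$, and similarly for $Y_2$. Since $Y_3=O^*(\varepsilon)$, we obtain $Y_1,Y_2=O^*(\pi_\ell)$. The equation for $X_w$ now gives $X_w=O^*(\pi_\ell^2+\varepsilon\pi_{\ell+1})$. Maximizing over the layer yields $\pi_{\ell+1}=O^*(\pi_\ell^2)$ and $X_w=O^*(\pi_\ell^2)$. Substituting this bound for $Y_3$ proves the assertion about $Y_1,Y_2$. It also shows that a gate using $w$ as an input contributes a bilinear term of size $O^*(\pi_{\ell+1}^3)$. This proves \eqref{eq:local}.
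\end{proof}

We must check that the bilinear terms do not vanish. At $z^0$, eliminate the variables $\eta$ from the left side of \eqref{eq:local}. This replaces $A_w$ by a Schur complement $\tilde A_w$ acting on $\xi_w$. It replaces $G_g[\xi,\xi']$ by $T_g[\xi,\xi',\cdot\,]$, where $T_g[\xi_1,\xi_2,\xi_3]=\ip{G_g[\xi_1,\xi_2]}{Z_3\xi_3}$.

\begin{lemma}\label{lem:gain}
At $z^0$, as $R,N\to\infty$,
\begin{align*}
\tilde A_w&=2RN\big(H+o(1)\big),\\
T_g[\xi_1,\xi_2,\xi_3]&=-\frac{c}{R^3N_g^2}\Big(\prod_{k=1}^3\ip{f_{p_k}}{\xi_k}+o(1)\prod_{k=1}^3\norm{\xi_k}\Big).
\end{align*}
Here $c>0$ is an absolute constant. The eigenvalues of $H$ and the numbers $\ip{f_p}{H^{-1}f_{p'}}$, $p\ne p'$, lie between positive absolute constants.
\end{lemma}

The computation is in Appendix~\ref{app:hard}. We fix $R$ and a lower bound on $N$ as absolute constants, large enough that the $o(1)$ terms are as small as the arguments below require.

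\subsection{Propagation of values}

We first consider the network with all signs changed to $+1$. Let $\hat z$ be its minimizer.

\begin{lemma}\label{lem:reference}
At $\hat z$, all wires of a layer have the same variables, and so do all gates of a layer. The wire variables are invariant under the port transpositions $(1\,2)$, $(3\,4)$ and $(5\,6)$. If $S_\ell$ is the common value of $\xi_w$ in layer $\ell$, then
\begin{equation}
0<\norm{S_0}\le K\varepsilon,\qquad \frac{\norm{S_\ell}^2}K\le\norm{S_{\ell+1}}\le K\norm{S_\ell}^2,\qquad \ip{f_p}{S_\ell}\ge c_1\norm{S_\ell}\quad(p\ge3),
\label{eq:S}
\end{equation}
where $K=O^*(1)$ and $c_1>0$ is an absolute constant.
\end{lemma}

\begin{proof}
The first two assertions define a linear subspace containing $z^0$. Within a layer, all wires have the same numbers and kinds of neighbors, as do all gates. Hence $\nabla E$ maps this subspace into itself near $z^0$. The minimizer on the subspace is then a critical point of $E$, so it equals $\hat z$.

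Put $S^*=H^{-1}(f_1+f_2)$. By Lemma~\ref{lem:gain}, we can choose $c_1$ such that $\ip{f_p}{S^*}\ge2c_1\norm{S^*}$ for $p\ge3$. The equation for a wire in layer $0$ has a force on $\xi_w$ equal to $(2R+O^*(\varepsilon))\varepsilon(f_1+f_2)$, and bilinear terms of size $O^*(\varepsilon^3)$. Thus $S_0=(\varepsilon/N)(S^*+o(1)+O^*(\varepsilon))$. Next, \eqref{eq:local} and Lemma~\ref{lem:gain} give
\[
S_{\ell+1}=\frac{c}{2R^4NN_g^2}\Big(\ip{f_3}{S_\ell}\ip{f_5}{S_\ell}\,S^*+\big(o(1)+O^*(\varepsilon)\big)\norm{S_\ell}^2\Big).
\]
This proves \eqref{eq:S} by induction.
\end{proof}

The first $J$ layers produce the scale $\delta:=\norm{S_J}$, which satisfies $0<\delta\le(K^2\varepsilon)^{2^J}$. We enlarge $K$ once, so that it exceeds the polynomial factors in Lemma~\ref{lem:local} and in the next proof. Put
\[
P_j=(2K\delta)^{2^j}/K,\qquad\text{so that}\qquad P_{j+1}=KP_j^2\le P_0=2\delta .
\]

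\begin{lemma}\label{lem:simulate}
Take any signs that are $+1$ on the gates with output in layers $1,\ldots,J$. The minimizer of $E$ is $\hat z+O^*(\delta^2)$. For every wire $w$ in layer $J+j$, we have $\norm{\xi_w}\le P_j$ and
\[
\xi_w=v_wS_{J+j}+O^*(\delta P_j)\pmod{\R(\e_1-\e_2)} .
\]
At $\hat z$, each $G_g$ vanishes when either argument is $\e_1-\e_2$.
\end{lemma}

\begin{proof}
At $\hat z$, every gate whose sign is changed has $Y_1,Y_2=O^*(\delta)$ and $Y_3=O^*(\delta^2)$. By \eqref{eq:factor}, changing the signs alters $\nabla E(\hat z)$ by $O^*(\delta^2)$. The Hessian bound gives the first assertion. Lemma~\ref{lem:local} then gives $\pi_{J+j}\le P_j$, and likewise $\norm{S_{J+j}}\le P_j$.

The function $\Omega_g$ is invariant under exchanging coordinates $1$ and $2$ of an input wire. This exchange fixes the points over which we integrate in \eqref{eq:factor} at $\hat z$, and it reverses $\e_1-\e_2$. The last assertion follows.

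Let $\mathcal B_g$ be the $\xi_w$-component of $-A_w^{-1}G_g$, evaluated at $\hat z$. For $w$ in layer $J+j+1$, equation \eqref{eq:local} becomes
\[
\xi_w=\sum_{i=1}^2\sigma_{g_i}\mathcal B_{g_i}[\xi_{u_i},\xi_{u_i'}]+O^*(\delta P_j^2).
\]
This also applies to $\hat z$ itself. The two vectors $\mathcal B_{g_i}[S_{J+j},S_{J+j}]$ are exchanged by the transposition $(1\,2)$. Modulo $\e_1-\e_2$, each of them therefore equals $\frac12S_{J+j+1}+O^*(\delta P_j^2)$.

Let $\Delta_j$ be the largest distance from $\xi_w-v_wS_{J+j}$ to $\R(\e_1-\e_2)$ in layer $J+j$. Bilinearity and \eqref{eq:value} give $\Delta_{j+1}\le K(\Delta_jP_j+\delta P_j^2)$. Hence $\Delta_{j+1}/P_{j+1}\le\Delta_j/P_j+\delta$. Since $\Delta_0=O^*(\delta^2)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\mathcal D_+$ be the point set of the network in Lemma~\ref{lem:network}. Let $g_1,g_2$ be the gates of $w_*$, with products $v$ and $1$. Let $\mathcal D_-$ be the point set obtained by reversing $\sigma_{g_1}$. Denote the two functions \eqref{eq:E} by $E_\pm$ and the two thresholds by $\lambda_\pm$. We first show that $\lambda_+-\lambda_-$ has the sign of $v$.

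Write $z=(z',X)$ with $X=X_{w_*}$. At $\hat z$, put
\[
A=A_{w_*},\qquad F_i=G_{g_i}[S_{2J},S_{2J}],\qquad \omega=\Omega(\hat z)/\Omega(z^0)=1+O^*(\varepsilon).
\]
The functions $E_+$ and $E_-$ agree when $X=0$. Take $z'$ from the minimizer of either one. By \eqref{eq:factor} and Lemmas \ref{lem:local} and \ref{lem:simulate}, for $X=O^*(P_J^2)$ we have
\[
E_\pm(z',X)=E_+(z',0)+\omega\Big(\ip{\pm vF_1+F_2}{X}+\tfrac12\ip X{AX}\Big)+O^*(\delta P_J^4).
\]
This range of $X$ contains the values at the two true minimizers and the minimizers of the two quadratics. Use $z'$ from the minimizer of $E_+$ to build a competitor for $E_-$, and then do the reverse. The two resulting inequalities give
\begin{equation}
\min E_+-\min E_-=-2\omega v\ip{F_1}{A^{-1}F_2}+O^*(\delta P_J^4).
\label{eq:difference}
\end{equation}

Replacing the coefficients in $\ip{F_1}{A^{-1}F_2}$ by their values at $z^0$ changes it by $O^*(\varepsilon\norm{S_{2J}}^4)$. At $z^0$, the matrix $A$ does not couple $\eta_{g_1,3}$ directly with $\eta_{g_2,3}$. Block elimination therefore turns the expression into
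\[
\big\langle T_{g_1}[S_{2J},S_{2J},\cdot\,],\ \tilde A_{w_*}^{-1}T_{g_2}[S_{2J},S_{2J},\cdot\,]\big\rangle .
\]
By Lemma~\ref{lem:gain} and \eqref{eq:S}, this is at least $\norm{S_{2J}}^4/N^{O(1)}$. Also \eqref{eq:S} gives $P_J\le(2K^2)^{2^J}\norm{S_{2J}}$. The ratio of the error to the main term in \eqref{eq:difference} is thus
\[
O^*\Big(\big(2\cdot K^2\varepsilon\cdot(2K^2)^4\big)^{2^J}\Big).
\]
This is less than one when $1/\varepsilon$ is a sufficiently large fixed power of $N$. By \eqref{eq:E}, $\lambda_+-\lambda_-$ has the sign of $v$.

Next, no distinct points of $\mathcal D_+$ fuse before $\lambda_+$. Indeed, let $y$ be the configuration of points given by the minimizer of $E_+$. Its points are distinct except for the prescribed repetitions. Stationarity says that $a_i=\lambda_+\sum_ju_{ij}(y)$, where $u_{ij}(y)$ is the direction of $y_i-y_j$, or zero for a repetition. Let $B$ be any set on which $y$ is not constant, and substitute $y$ into \eqref{eq:threshold}. The terms with $j\notin B$ contribute a nonnegative amount, by monotonicity of the subgradient of the norm. Hence $\lambda_B\ge\lambda_+$.

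Finally, let $k=|\mathcal D_+|=|\mathcal D_-|$. Multiply the points of $\mathcal D_+$ by $k$ and repeat each one $k$ times. This does not change its hierarchy or its fusion values. Replace the $k$ copies of one wire point by a translate $C$ of $\mathcal D_-$ with the same centroid. By Theorem~\ref{thm:cgr}, $C$ is not a cluster for $\lambda<\lambda_-$. For $\lambda\ge\lambda_-$, we may contract $C$. It is then a cluster exactly when $\lambda<\lambda_+$, and in that case the other clusters are the groups of repeated points. So $C$, and likewise this partition, occurs in the hierarchy if and only if $v>0$. Multiplying all data by $1/\varepsilon$ makes them polynomially bounded integers.
\end{proof}

\section{A planar example}\label{sec:example}

The reduction uses high dimension, but doubly exponentially small distances already occur in the plane. Let $v_k=(1,0)$ for even $k$ and $v_k=(0,1)$ for odd $k$. Put
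\[
b_i=(i-1)v_i-\sum_{j=i+1}^nv_j,\qquad a_1=b_1-\tfrac18v_2,\qquad a_2=b_2+\tfrac18v_2,\qquad a_i=b_i\quad(i\ge3).
\]
The coordinates are multiples of $1/8$ of size $O(n)$.

\begin{theorem}\label{thm:plane}
For these data, with unit weights and $n\ge4$, we have $\lambda_*>1$. The optimizer $x^*$ at $\lambda=1$ nevertheless satisfies $\norm{x^*}\le\tau:=2^{-2^{n-2}}$. If the test of \cite{JV} succeeds at $\lambda=1$ on an iterate $x$ with duality gap $\mu$, then $\mu<4\tau^2$. If that iterate is rational, its bit length is $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Suppose some set $C$ has $\lambda_C\le1$, and choose one with $m=\max C$ as small as possible. Put $C'=C\setminus\{m\}$ and $c=|C'|$. The flow equation at $m$ gives $\norm{a_m-\bar a_{C'}}\le c+1$. Since $\norm{a_2-a_1}>2$, we have $m\ge3$. Then $a_m-\bar a_{[m-1]}=mv_m$, and
\[
\sum_{i\in C'}(b_i-\bar b_{[m-1]})=\sum_{i\in C'}\ \sum_{j\in[m-1]\setminus C'}\pm v_{\max(i,j)} .
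\]
If $C'\ne[m-1]$, one of these $c(m-1-c)$ terms is $\pm v_{m-1}$, which is orthogonal to $v_m$. Hence $\ip{a_m-\bar a_{C'}}{v_m}\ge c+1+7/(8c)$, a contradiction. If $C'=[m-1]$, a flow of norm at most one must have $q_{mj}=v_m$ for all $j<m$. The rest of it is a flow for $[m-1]$, contrary to the choice of $m$. Thus $\lambda_*>1$.

Put $\epsilon_2=1/8$ and $\epsilon_{k+1}=(k-1)^2\epsilon_k^2$. By induction, $\epsilon_k\le2^{-2^{k-2}}/k^2$. We construct vectors $q_{ij}=-q_{ji}$ of norm at most one whose residuals $p_i^k=a_i-\bar a_{[k]}-\sum_{j\le k}q_{ij}$ satisfy
\[
p_i^k=-\epsilon_kv_k\quad(i<k),\qquad p_k^k=(k-1)\epsilon_kv_k .
\]
Take $q_{21}=v_2$, and then $q_{i,k+1}=p_i^k-(1-\epsilon_{k+1})v_{k+1}$ for $i\le k$. The formulas for the residuals follow by substitution. Since $v_k\perp v_{k+1}$, we have $\norm{q_{i,k+1}}^2\le\epsilon_{k+1}+(1-\epsilon_{k+1})^2\le1$. The data $a-p^n$ therefore have optimizer zero. Nonexpansiveness gives $\norm{x^*}\le\norm{p^n}\le n\epsilon_n\le\tau$.

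A successful test must certify the singletons. Its separation condition then requires $\frac12\norm{x_i-x_j}^2>2\mu$ for every pair. The pairs $\{1,2\}$ and $\{3,4\}$ give $\norm x^2>4\mu$. Strong convexity gives $\norm{x-x^*}^2\le2\mu$. Hence $2\sqrt\mu<\tau+\sqrt{2\mu}$, so $\mu<4\tau^2$ and $\norm x<4\tau$. The nonzero vector $x$ must then have a denominator larger than $1/(4\tau)$.
\end{proof}

\section{Discussion}

We have shown that the exact hierarchy of sum-of-norms clustering has the same complexity as \PosSLP, for both unit and multiplicative weights. Fusion values and the failure of strict complementarity do not prevent a polynomial bound on the number of arithmetic operations. The remaining obstacle is the length of the numbers. Our algorithm works with exponentially many digits and is not meant for practical use. By Theorem~\ref{thm:lower}, a polynomial bound on bit operations for any algorithm would put \PosSLP\ in P.

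Some questions remain open. (1) Is it \PosSLP-hard to find the clustering at a prescribed rational $\lambda$? Theorem~\ref{thm:upper} covers this problem, but our reduction compares two algebraic fusion values with each other. (2) Does hardness hold in fixed dimension? (3) Does Theorem~\ref{thm:upper} extend to arbitrary pairwise weights at a given $\lambda$? Our proof depends on Theorem~\ref{thm:cgr}, which is not available in that setting.

\appendix

\section{Proof of Lemma \ref{lem:isolation}}\label{app:isolation}

\begin{proof}
Put $D=\max(t_C,d_C)$ and $\eta=e_C/\rho_C$. Since $\rho_C=t_C/D$, Lemma~\ref{lem:excess} gives
\begin{equation}
\eta\asymp\frac{DW_C}{t_C^2}=D+\frac{D}{t_C^2}\max_{k\notin C}h_{Ck}\alpha_{Ck}^2 .
\label{eq:eta}
\end{equation}
Let $\Pi$ be the projection onto $v^\perp$, and let $|p\wedge q|$ be the area of the parallelogram spanned by $p$ and $q$. The law of sines reads
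\begin{equation}
t_{jk}\,|u_{ik}\wedge u_{jk}|=t_{ij}\,|u_{ik}\wedge u_{ij}| .
\label{eq:sines}
\end{equation}
If $t_{ij}<t_{ik}$, the angle at $x_k$ is acute, so $\norm{u_{ik}-u_{jk}}\le2|u_{ik}\wedge u_{jk}|$.

\medskip\noindent\textbf{Upper bound on $\eta$.}
Fix $S,T,U,v$, and let $\kappa$ be the bracket in \eqref{eq:isolation}. If $\rho_C=1$, then $\eta=e_C\le\kappa$. So assume $t_C<d_C=D$. Put $P=C\cup U$. Then $D\le t_P\lesssim e_P\le\kappa$.

For all $i,j\in C$ we have $\norm{\Pi(x_i-x_j)}\le2\sqrt\kappa\,t_C$. For two points on the same side of $(S,T)$, this follows by passing through a point on the other side. Fix $i\in C$ and $k\notin C$. All distances from $x_k$ to points of $C$ are within a factor two of $t_{ik}$. By \eqref{eq:sines}, $\alpha_{Ck}\lesssim(\sqrt\kappa+\norm{\Pi u_{ik}})\,t_C/t_{ik}$. In view of \eqref{eq:eta}, it suffices to prove
\begin{equation}
\norm{\Pi u_{ik}}^2\,D/t_{ik}\lesssim\kappa .
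\label{eq:goal}
\end{equation}
This is immediate for $k\in U$. Let $k\notin P$. The point $x_j$ of $P$ farthest from $x_i$ has $j\in U$ and $t_{ij}\ge t_P/2$. By \eqref{eq:sines} and Lemma~\ref{lem:excess} for $P$,
\[
|u_{ik}\wedge u_{ij}|^2\lesssim\frac{h_{Pk}^2\alpha_{Pk}^2}{t_P^2}\lesssim\frac{e_Ph_{Pk}}{t_P}\le\kappa\Big(1+\frac{t_{ik}}{t_P}\Big).
\]
Since $\norm{u_{ij}-v}^2\le\kappa$, we get $\norm{\Pi u_{ik}}^2\lesssim\kappa(1+t_{ik}/t_P)$. Now $D\le\min(t_{ik},t_P)$ gives \eqref{eq:goal}.

\medskip\noindent\textbf{Lower bound on $\eta$.}
We construct $S,T,U,v$ whose bracket is $\lesssim\eta$. Every bracket is $\lesssim1$, so we may assume $\eta\le M^{-c}$ for a large constant $c$. By \eqref{eq:eta}, $D\lesssim\eta$. Hence $d_C<1$, and some $k\notin C$ is at distance $d_C$ from $C$. Fix $m\in C$ and put $v=u_{mk}$.

For every $l\notin C$ we have $h_{Cl}\ge D/2$. Thus \eqref{eq:eta} gives
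\begin{equation}
h_{Cl}\alpha_{Cl}^2\lesssim\eta\,t_C^2/D,\qquad\alpha_{Cl}^2\lesssim\eta .
\label{eq:seen}
\end{equation}
Since $h_{Ck}\le2D$, all points of $C$ lie within distance $h_{Ck}\alpha_{Ck}\lesssim\sqrt\eta\,t_C$ of the line through $x_m$ and $x_k$. Their projections onto this line span a length of at least $t_C/2$. Cutting at the largest gap gives a partition $(S,T)$ with $\theta(S,T,v)^2\lesssim\eta$.

Choose $j\in C$ with $t_{mj}\ge t_C/2$, so that $\norm{\Pi u_{mj}}^2\lesssim\eta$. Apply \eqref{eq:sines} to $m,j,l$ and use \eqref{eq:seen}. This gives
\begin{equation}
\norm{\Pi u_{ml}}^2\lesssim\eta\,h_{Cl}/D\qquad\forall l\notin C .
\label{eq:cone}
\end{equation}

Choose $\varrho\in[2D,(n+2)D]$ such that no distance $t_{ml}$ lies in $(\varrho,\varrho+D]$. Call $l\notin C$ \emph{near} if $t_{ml}\le\varrho$. By \eqref{eq:seen} and \eqref{eq:cone}, for each near $l$ the vectors $u_{il}$, $i\in C$, are all within $\lesssim\sqrt\eta$ of $v$, or all within $\lesssim\sqrt\eta$ of $-v$. Let $U$ consist of the near indices of the first kind, and put $P=C\cup U$. Then $k\in U$, $\theta(C,U,v)^2\lesssim\eta$ and $t_P\asymp D$. Moreover, $\norm{\Pi(x_i-x_m)}\lesssim\sqrt\eta\,D$ for all $i\in P$.

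It remains to show $e_P\lesssim\eta$. By Lemma~\ref{lem:excess} and $t_P^2\lesssim\eta D$, it suffices to show $h_{Pl}\alpha_{Pl}^2\lesssim\eta D$ for each $l\notin P$.

Suppose $l$ is near. For $i\in U$, both summands of $x_i-x_l=(x_i-x_m)+(x_m-x_l)$ have direction within $\lesssim\sqrt\eta$ of $-v$. So the same is true of $u_{il}$ for every $i\in P$. Hence $\alpha_{Pl}^2\lesssim\eta$, while $h_{Pl}\lesssim D$.

Suppose $l$ is not near. For all $i\in P$ we then have $t_{mi}<t_{ml}$ and $t_{il}\asymp t_{ml}$. By \eqref{eq:sines} and \eqref{eq:cone},
\[
\alpha_{Pl}^2\lesssim\frac{D^2}{t_{ml}^2}\big(\eta+\norm{\Pi u_{ml}}^2\big)\lesssim\frac{\eta D}{t_{ml}} .
\]
Since $h_{Pl}\asymp t_{ml}$, this completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:solver}}\label{app:solver}

\begin{proof}
Let $y(t)$ be the minimizer in the definition of $\Phi$, and put $Q(t)=\nabla^2f_0+\sum_et_e\nabla^2f_e$. Completing the square gives the identity
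\begin{equation}
\Phi(t+h)=\Phi(t)-\sum_eh_ef_e(y(t))+\tfrac12\ip{b}{Q(t+h)^{-1}b},\qquad b=\sum_eh_e\nabla f_e(y(t)).
\label{eq:exact}
\end{equation}
Thus the gradient and Hessian of $\Phi$ can be computed by linear algebra. Expanding \eqref{eq:exact} to third order gives
\begin{equation}
|\nabla^3\Phi(t)[h,h,h]|\le3\max_e|h_e/t_e|\cdot\nabla^2\Phi(t)[h,h].
\label{eq:compat}
\end{equation}

For the analysis, rescale so that $t^*=\one$. Put $\gamma(t)=\Phi(t)-\Phi(\one)$ and $H=\nabla^2\Phi(\one)$. If all coordinates of $t$ lie in $[1/\kappa,\kappa]$, then $Q(t)$ is within a factor $\kappa$ of $Q(\one)$. So \eqref{eq:exact} implies
\begin{equation}
\frac1{2\kappa}H[t-\one,t-\one]\le\gamma(t)\le\frac\kappa2H[t-\one,t-\one].
\label{eq:quad}
\end{equation}

\medskip\noindent\textbf{The iteration.}
Let $D(t',t)=\sum_e\big(t_e'/t_e-1-\ln(t_e'/t_e)\big)$. Choose an integer $\Delta=O(m\ln K)$ with $\Delta\ge m+m\ln K$, so that $D(\one,t^0)\le\Delta$. We may increase $N$ so that it exceeds a large constant multiple of $\Delta$. Put $\zeta=2^{-2^{N+1}}$.

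From the current point $t$, we approximately minimize
\[
G=\Phi/\nu+D(\cdot\,,t)
\]
for a parameter $\nu>0$. By \eqref{eq:compat} and the inequality $3A\sqrt B+2B^{3/2}\le2(A+B)^{3/2}$, the function $G$ is standard self-concordant on the positive orthant. We use the following facts about such functions \cite{NN}. The damped Newton method never increases $G$, and it reaches Newton decrement at most $\zeta$ in $O(G(t)-\min G+\ln\ln(1/\zeta))$ steps. Its step lengths need only constant relative accuracy, and full steps are used near the minimizer. The resulting point $t^+$ has $G(t^+)\le\min G+\zeta^2$. Its distance from the exact minimizer $\bar t$ in the local norm is at most $2\zeta$. In particular, $\bar t_e/t_e^+=1+O(\zeta)$.

Since $G(t)-\min G\le\gamma(t)/\nu$, a budget of $O(\Delta+N)$ Newton steps suffices whenever $\nu\ge\gamma(t)/(16\Delta)$. Call $\nu$ \emph{successful} if the decrement reaches $\zeta$ within this budget. The iteration never increases $\gamma$, so $\nu=2^{2^N}$ is successful. Let $\nu_{\min}$ be the largest power of two below $2^{-2^N}/(2\Delta+1)$. If $\nu_{\min}$ is successful, we take that step and stop. Otherwise, bisection on the exponent finds a successful $\nu$ such that $\nu/2$ is unsuccessful. This takes $O(N)$ trials, and the result satisfies $\nu\le\gamma(t)/(8\Delta)$. We move to the corresponding $t^+$.

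\medskip\noindent\textbf{Linear convergence.}
The three-point identity for $D$ and the optimality of $\bar t$ give
\[
D(\one,t)=D(\one,\bar t)+D(\bar t,t)+\ip{\nabla\Phi(\bar t)}{\bar t-\one}/\nu\ \ge\ D(\one,\bar t).
\]
Passing from $\bar t$ to $t^+$ adds $O(\zeta\Delta)$ to the right side. Hence $D(\one,t)\le2\Delta$ throughout the polynomially many iterations that we perform. All coordinates of the iterates therefore lie in $[1/K_1,K_1]$, where $K_1=e^{2\Delta+1}$. Comparing $G(t^+)$ with $G(\one)$ gives $\gamma(t^+)\le\nu(2\Delta+1)$. So a step with $\nu_{\min}$ meets the target, and every other step at least halves $\gamma$.

\medskip\noindent\textbf{Quadratic convergence between eigenvalues.}
The eigenvalues of $H$, together with $0$ and $\infty$, cut the half-line into at most $m+1$ intervals. Suppose $\gamma=\gamma(t)$ lies in the interval $[a,a')$. Obtain $\hat t$ from $t$ by removing the components of $t-\one$ in the eigenspaces with eigenvalue at least $a'$. By \eqref{eq:quad}, $\norm{\hat t-t}^2\le2K_1\gamma/a'$.

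Let $K_2$ be a sufficiently large fixed power of $K_1$. If $K_2\gamma/a'\le1/6$, then $\hat t$ is within a factor two of $t$ in each coordinate. Consequently $D(\hat t,t)\le K_2\gamma/a'$, and \eqref{eq:quad} gives $\gamma(\hat t)\le K_2a$. Comparing $G(t^+)$ with $G(\hat t)$ and using $\nu\le\gamma$, we find
\begin{equation}
\gamma(t^+)\le K_2a+K_2\gamma^2/a'+\zeta^2\gamma .
\label{eq:super}
\end{equation}

After $\gamma$ enters $[a,a')$, the condition $K_2\gamma/a'\le1/6$ holds within $O(\ln K_2)$ halvings. While the middle term of \eqref{eq:super} is the largest, each step at least squares the number $3K_2\gamma/a'\le1/2$. After $O(N)$ such steps, $\gamma$ has fallen by a factor $2^{2^{N+1}}$ and the target is met. If the last term is the largest, the target is met at once. If the first term is the largest, then $O(\ln K_2)$ further halvings leave the interval. Thus $O(m(\Delta+N))$ iterations suffice in all.
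\end{proof}

\section{Proof of Lemmas \ref{lem:network} and \ref{lem:gain}}\label{app:hard}

\begin{proof}[Proof of Lemma \ref{lem:network}]
Replace the output $V$ of the program by $2V-1$, so that it is nonzero. Represent each intermediate integer as a ratio $p/q$ with $q>0$. A product is represented by $(pp',qq')$, and a sum or difference by $((pq'\pm p'q)/2,\,(qq'+0)/2)$, where $0=(1-1)/2$. We obtain a program of length $s$ that uses only copying, products, half-sums and half-differences. Its final numerator $v$ has the required sign. By making copies, we may assume that the two operands of each instruction are distinct registers.

Use one layer per instruction. Each wire offers four input slots to the next layer. Besides the registers, keep a stock of wires with value $1$. A register $y$ is carried forward as $(y\cdot1+y\cdot1)/2$, which uses two of its slots. The instruction is performed as another such copy, as $(yy'+yy')/2$, or as $(y\cdot1\pm y'\cdot1)/2$. This uses at most two more slots of any register. A new stock wire is made from four stock slots. The stock thus loses $O(s)$ wires per layer, and width $O(s^2)$ suffices. Assign the unused slots arbitrarily to the remaining wires.

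Let $J$ be the number of these layers. By \eqref{eq:value}, $v$ is a nonzero multiple of $2^{-(2^J-1)}$. Put $J$ layers with positive signs in front, so that all values in layer $J$ are $1$. Append a last layer containing the wire $(v\cdot1+1\cdot1)/2$.

The pairs of inputs form a $4$-regular multigraph on each layer. An Eulerian orientation makes every wire a first input twice and a second input twice. Finally, replace each wire $w$ by two copies $(w,0)$ and $(w,1)$. A gate of $(w,c)$ takes its first input from copy $c$ and its second from copy $1-c$. This makes the inputs distinct and preserves the values and the degrees.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
Let a gate type $y\in\R^3$ and a wire type $R\zeta$, $\zeta\in\R^6$, share an axis, with coordinates $y_k$ and $R\zeta_p$ on it. Put $\Sigma=\norm y^2+R^2\norm\zeta^2$. Their interaction is
\begin{equation}
\tfrac12\sqrt{\Sigma-2Ry_k\zeta_p}+\tfrac12\sqrt{\Sigma+2Ry_k\zeta_p}=\sqrt\Sigma-\frac{y_k^2}{2R}\cdot\frac{\zeta_p^2}{\norm\zeta^3}+O(R^{-3}).
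\label{eq:link}
\end{equation}
The error bound also holds for derivatives near the base point. The gradient of $\zeta_p^2/\norm\zeta^3$ at $\one$ is $6^{-3/2}f_p$. Each type shares an axis with only a bounded number of types.

\medskip\noindent\textbf{The wire block.}
Up to a relative error $o(1)$ in its derivatives, the potential acting on a wire type is $R\big(N_g\norm\zeta+N_w\sqrt{\norm\zeta^2+6}\big)$. Let $RNH$ be the Hessian of this function at $\one$. A wire has two types. Eliminating the variables $\eta$ changes its Hessian by only $O(R^{-2}N^{-1})$, by \eqref{eq:link} and the description of the gate block below. This gives the formula for $\tilde A_w$. The eigenvalues of $H$ along $\one$ and orthogonal to it are
\[
h_\parallel=\frac{N_w}{2\sqrt{12}\,N},\qquad h_\perp=\frac{N_g}{\sqrt6\,N}+\frac{N_w}{\sqrt{12}\,N}.
\]
Write $f_p=2(\e_p-\frac16\one)-\frac16\one$. For $p\ne p'$, we obtain
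\[
\ip{f_p}{H^{-1}f_{p'}}=\frac16\Big(\frac1{h_\parallel}-\frac4{h_\perp}\Big).
\]
This is bounded below by a positive constant, because $h_\perp/h_\parallel=2+2\sqrt2\,N_g/N_w>7$.

\medskip\noindent\textbf{The gate block.}
The form $T_g$ does not depend on $\sigma_g$, so take $\sigma_g=1$. By definition, $T_g$ is the third derivative of $\Omega_g$ along the three linear responses $Z_k\xi_k$. Interactions are pairwise, so only the terms of $\Omega_g$ that are constant or linear in a single $\xi_k$ contribute. Divide by $N_g$. The constant part tends, with its derivatives, to the sum of $\sqrt{\norm y^2+3}$ over the four types, up to an additive constant. Its Hessian is positive definite. By \eqref{eq:link}, the linear part for type $b$ has leading term
\[
\frac12\sum_k\theta_ky_k^2,\qquad\theta_k=-\frac{b_k\ip{f_{p_k}}{\xi_k}}{6^{3/2}RN_g}.
\]
The third derivative along the linear responses equals the third derivative of the optimal value. Hence the leading term of $T_g$ is $N_g\sum_b\theta_1\theta_2\theta_3\,\partial_1\partial_2\partial_3V(0)$, where $V(\theta)$ is the local minimum near $y=\one$ of
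\[
\sqrt{\norm y^2+3}-\frac{\ip{\one}y}{\sqrt6}+\frac12\sum_k\theta_ky_k^2 .
\]
Since $b_1b_2b_3=1$, the four summands are equal. It remains to check that $\partial_1\partial_2\partial_3V(0)>0$. As $\partial_3V=y_3^2/2$, we must show that $\partial_1\partial_2(y_3^2)>0$.

Put $\vartheta_k=\sqrt6\,\theta_k$ and $\mu=\sqrt{6/(\norm y^2+3)}$. The optimality conditions are
\[
y_k=\frac1{\mu+\vartheta_k},\qquad\frac6{\mu^2}=3+\sum_k\frac1{(\mu+\vartheta_k)^2}.
\]
Differentiating with respect to $\vartheta$ at zero gives $\mu=1$, $\partial_k\mu=1/3$ and $\partial_1\partial_2\mu=-1/3$. Therefore
\[
\partial_1\partial_2(y_3^2)=6\,\partial_1\mu\,\partial_2\mu-2\,\partial_1\partial_2\mu=\frac43>0 .\qedhere
\]
\end{proof}

\end{document}
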